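\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bU}{\boldsymbol{U}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof of Polynomial Savings\\ for Learning Depth-$3$ Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Fatehpuria, Patel and Servedio \cite{CFPS26} recently showed that depth-three circuits of size $n^\gamma$ can be learned in the online mistake-bound model in randomized time
\[
2^{n-\Omega(n/\gamma)}.
\]
We give a simpler proof with the same dependence on $\gamma$. Our algorithm is deterministic: it is a single run of Perceptron over a fixed family of subcube indicators.

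The main step starts from the obvious test for a narrow CNF, which hides a random part of the input and looks for a falsified clause in the rest. We show that independent repetitions of this test can be simulated by a signed combination of repetitions that all hide nearly the same part. A greedy decision tree and Parseval's identity complete the proof. We need no random restriction, no analysis of a killed walk on the Johnson graph, and no estimates for the coefficients of Chebyshev polynomials.
\end{abstract}

\section{Introduction}

Which Boolean circuits can be learned with no assumption on where the examples come from? The question goes back to Valiant \cite{Val84} and, in the online mistake-bound model, to Littlestone \cite{Lit88}. At depth two, polynomial-size DNFs can be learned in time $2^{\tilde O(n^{1/3})}$ \cite{KS04}. At depth three it is already difficult to improve on memorizing the truth table, which takes time about $2^n$. Servedio and Tan \cite{ST17} achieved time $2^{n-\Omega(n/\log n)}$ for polynomial-size circuits. Chen, Fatehpuria, Patel and Servedio \cite{CFPS26} then obtained polynomial savings, namely time $2^{n-\Omega(n/\gamma)}$ for size $n^\gamma$. To our knowledge theirs is the only earlier proof of this bound.

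\medskip
\noindent\textbf{Prior work: The approach of \cite{CFPS26}.}
Their learner picks a random set of live variables and divides it into blocks. For each assignment to the other variables, called an address, it runs a copy of Perceptron whose features indicate assignments to collections of blocks. The analysis views the target as an OR of CNFs and has three parts.
\begin{enumerate}
\item A CNF of logarithmic width is approximated by applying a Chebyshev polynomial to a walk on the Johnson graph, which is killed when it sees a falsified clause. This requires the spectrum of the graph, a norm bound for the killed walk, and coefficient estimates for the resulting sum over walks.
\item Each address is given a ``width-reducing set'' of variables. An exponential moment of the size of this set is bounded by summing over sequences of clauses.
\item Each address is given a linear separator, by one of two constructions, whose norm depends on the size of its width-reducing set. The moment bound is then used to add up the mistakes over all addresses.
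\end{enumerate}

\subsection{Our main result: A simpler proof and a deterministic learner}

We prove the strong form of the main theorem of \cite{CFPS26}, and we remove the randomness from the algorithm.

\begin{theorem}\label{thm:main}
Fix any constant $\gamma\ge1$. There is a deterministic online mistake-bound algorithm that, for all sufficiently large $n$, learns every depth-three circuit of size at most $n^\gamma$ over $\zo^n$ in time at most
\[
2^{n-c_\gamma n},\qquad\text{where } c_\gamma=\frac{1}{6000\gamma}.
\]
\end{theorem}

\begin{remark}
We use no lemma of \cite{CFPS26}. Apart from textbook facts, the only result we quote is the Perceptron Convergence Theorem. We do not recover the separate bound of \cite[Theorem~8]{CFPS26} on the approximate degree of width-$k$ CNFs, which is sharper than learning requires.
\end{remark}

\noindent\textbf{The central tool: Averaging by local moves.}
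The average of a function of a random subset of $[\ell]$ can be approximated by an operator that changes the subset in only about $\sqrt\ell$ elements (Lemma~\ref{lem:avg}). This operator depends neither on the CNF nor on its input. Given it, the approximation of CNFs comes down to two short inductions.

\medskip
\noindent\textbf{Sources of the ideas.}
From \cite{CFPS26} we keep the blocks, the use of Perceptron over block indicators, and the idea of using a Chebyshev polynomial to obtain the square-root speedup of quantum walk search \cite{Sze04,MNRS11}. Alternating a check with an approximate averaging step is modeled on the search algorithm of Magniez, Nayak, Roland and Santha \cite{MNRS11}, with plain repetition in place of amplitude amplification. Our averaging operator is the Nisan--Szegedy polynomial \cite{NS94} applied to a sum of commuting projections, a construction used by Arad, Landau and Vazirani \cite{ALV12} to prove an area law. Reducing width by greedy queries is the method of Bshouty \cite{Bsh96} and of Klivans and Servedio \cite{KS04}. Memorizing the exceptional inputs follows \cite{ST17}.

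\medskip
\noindent\textbf{Statement on AI Use.}
This proof was developed and written up by Claude, an AI model.

\section{Technical Overview}

\subsection{Approximating a narrow CNF (Theorem~\ref{thm:apx})}

Group the variables into blocks of size $\Theta(\gamma)$, and suppose that each clause of a CNF $g$ touches $O(\gamma\log n)$ blocks. Hide a random set $\bU$ containing a $\Theta(1/\gamma)$ fraction of the blocks, and let $g_{\bU}$ be the AND of the clauses that remain fully visible. A given clause remains visible with probability at least $n^{-0.2}$. So with $t\approx n^{0.3}$ independent trials,
\[
g(x)\approx \E\big[g_{\bU_1}(x)\cdots g_{\bU_t}(x)\big]\qquad\text{for every }x.
\]
We would like each product on the right to ignore many blocks. It is only guaranteed to ignore $\bU_1\cap\dots\cap\bU_t$, and this set is typically empty.

Lemma~\ref{lem:avg} lets us replace the expectation by a signed sum over sequences in which consecutive sets differ in at most $d\approx n^{0.6}$ blocks. Along such a sequence the hidden set changes in only $td=o(n)$ blocks. Each product therefore still ignores an $\Omega(1/\gamma)$ fraction of the blocks.

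\subsection{The learning result}

A greedy decision tree that reads half of the blocks makes all clauses narrow, except on a $2^{-\Omega(n/\gamma)}$ fraction of inputs. Adding up the approximators at its leaves gives one bounded polynomial $Q$ that sign-represents the target outside this exceptional set. Every monomial of $Q$ ignores many blocks, so $Q$ is a linear combination of indicators of large subcubes.

Two observations replace the remaining work in \cite{CFPS26}. First, Parseval's identity bounds the norm of this combination in terms of the \emph{values} of $Q$, so we never have to track coefficients. Second, the tree only serves to prove that $Q$ exists. The learner does not need to know it, and has no restriction to choose.

\section{Preliminaries}

\subsection{The learning model: online mistake-bound learning}

We use the model of \cite{ST17,CFPS26}. The learner keeps a hypothesis $h$ for an unknown target $F:\zo^n\to\zo$. As long as $h\ne F$, it receives an arbitrary $x$ with $h(x)\neq F(x)$ and updates $h$. Each such trial is a \emph{mistake}, and is charged the time needed to evaluate and to update the hypothesis.

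A depth-three circuit of size at most $s$ computes an OR of at most $s$ CNFs that have at most $s$ distinct clauses in total, or the negation of such a function.

\subsection{Blocks}

Logarithms are to base two, and $n$ is sufficiently large in terms of $\gamma$. Throughout,
\[
s:=n^\gamma,\qquad k:=16\log s,\qquad b:=\lceil 500\gamma\rceil,\qquad
\ell:=\frac{n}{2b},\qquad u:=\frac{\ell}{b}.
\]
We may assume that $\ell$ and $u$ are integers. Otherwise we add fewer than $2b^2$ dummy variables and set them to zero in every example, which costs a constant factor in the time bound.

Split the variables into $2\ell$ \emph{blocks} of size $b$. The \emph{monomials} of a real function on the cube are the parities that have a nonzero coefficient in its Fourier expansion. A clause or monomial \emph{touches} a block if it contains a variable from that block. The \emph{block degree} of a function is the largest number of blocks touched by one of its monomials. Note that a product of two monomials touches only blocks that are touched by one of the factors.

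\subsection{Chebyshev polynomials}

The Chebyshev polynomial $T_d$ has degree $d$. It satisfies $|T_d(z)|\le1$ for $|z|\le1$, and $T_d(z)\ge\frac12(z+\sqrt{z^2-1})^d$ for $z\ge1$ \cite{Riv90}. In particular $T_d(1+1/\ell)\ge\frac12(1+1/\sqrt\ell)^d\ge 2^{d/\sqrt\ell-1}$. Hence the degree-$d$ polynomial $P(\xi):=T_d\big(1+\frac{1-\xi}{\ell}\big)\big/T_d\big(1+\frac1\ell\big)$ satisfies
\begin{equation}\label{eq:cheb}
P(0)=1,\qquad |P(j)|\le 2^{1-d/\sqrt\ell}\quad\text{for }j=1,\dots,\ell.
\end{equation}

\subsection{Perceptron}

Given a feature map $\Phi$, Perceptron starts from $w=0$ and predicts $1$ on $x$ exactly when $w\cdot\Phi(x)>0$. After a mistake on $x$ it adds $(2F(x)-1)\Phi(x)$ to $w$.

\begin{lemma}[Perceptron Convergence Theorem \cite{Nov62}]\label{lem:perceptron}
Let $\rho>0$ and let $w^*$ be a vector. If $\|\Phi(x)\|_2^2\le K$ and $(2F(x)-1)\,w^*\cdot\Phi(x)\ge\rho$ for all $x$, then Perceptron makes at most $K\|w^*\|_2^2/\rho^2$ mistakes.
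\end{lemma}

\section{Approximate Block Degree of Narrow CNFs}

In this section we prove the following.

\begin{theorem}\label{thm:apx}
Let $g$ be a CNF over $\ell$ blocks in which every clause touches at most $k$ blocks. There is a function $q$ on these blocks, of block degree at most $\ell-u$, such that $|q(x)-g(x)|\le 1/(4s)$ for all $x$.
\end{theorem}

Identify these blocks with $[\ell]$, and set
\[
p:=3/b,\qquad t:=\lceil n^{0.3}\rceil,\qquad d:=\lceil n^{0.6}\rceil,\qquad \eps:=2^{-n^{0.1}}.
\]
Let $\bU\subseteq[\ell]$ contain each block independently with probability $p$. For a real function $f$ on the subsets of $[\ell]$, write $\E f:=\E[f(\bU)]$ and $\|f\|:=\E[f(\bU)^2]^{1/2}$. We first construct the averaging operator.

\begin{lemma}\label{lem:avg}
There is a real matrix $A$, with rows and columns indexed by the subsets of $[\ell]$, such that
\begin{itemize}
\item[(a)] $\|Af\|\le\|f\|$ and $\|Af-\E f\|\le\eps\|f\|$ for every $f$;
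\item[(b)] $A(U,V)=0$ whenever $U$ and $V$ differ in more than $d$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E_i$ be the operator that averages over whether $i\in\bU$, and let $\Delta:=\sum_{i=1}^\ell(I-E_i)$. The $E_i$ are commuting orthogonal projections. So $\Delta$ is self-adjoint, its eigenvalues lie in $\{0,1,\dots,\ell\}$, and its kernel consists of the constant functions.

Take $A:=P(\Delta)$. By \eqref{eq:cheb}, $A$ fixes the constants, and on their orthogonal complement it has norm at most $2^{1-d/\sqrt\ell}$. This is at most $\eps$ because $\ell\le n/4$, which proves (a). For (b), note that $\Delta(U,V)=0$ when $U$ and $V$ differ in more than one element, and that $P$ has degree $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Let $g_U$ be the AND of the clauses of $g$ that touch no block of $U$, and let $\mu(x):=\E[g_{\bU}(x)]$. If $g(x)=1$ then $\mu(x)=1$. If $g(x)=0$ then some clause is falsified, and $\bU$ avoids it with probability at least
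\[
(1-p)^k\ge 4^{-pk}=n^{-96\gamma/b}\ge n^{-0.2},
\]
so $0\le\mu(x)\le1-n^{-0.2}$. In both cases
\begin{equation}\label{eq:repeat}
|\mu(x)^t-g(x)|\le\eps.
\end{equation}
We now imitate the computation of $\mu^t$, with $A$ in place of the expectation. Define
\[
f_0(x,U):=1,\qquad f_{j+1}(x,U):=\sum_{V}A(U,V)\,g_V(x)\,f_j(x,V),
\]
and let
\[
q(x):=\E\big[\,f_t(x,\bU)\;\big|\;|\bU|\ge2u\,\big].
\]

\emph{Degree.} We claim that every monomial of $f_j(\cdot,U)$ touches at most $jd$ blocks of $U$. This is clear for $j=0$. Suppose it holds for $j$. Since $g_V$ does not depend on the blocks of $V$, every monomial of $g_V\cdot f_j(\cdot,V)$ touches at most $jd$ blocks of $V$. If $A(U,V)\neq0$, then by (b) it touches at most $(j+1)d$ blocks of $U$, which proves the claim.

It follows that every monomial of $q$ misses at least $2u-td$ blocks. This is at least $u$, because $td=O(n^{0.9})$ and $u=n/(2b^2)$.

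\emph{Error.} Fix $x$, and regard $f_j$ and $\phi(U):=g_U(x)\in\zo$ as functions of $U$ alone. Then $\E\phi=\mu$ and
\[
f_{j+1}-\mu^{j+1}=A\big(\phi\cdot(f_j-\mu^j)\big)+\mu^j\,(A\phi-\mu).
\]
By (a) we get $\|f_{j+1}-\mu^{j+1}\|\le\|f_j-\mu^j\|+\eps$, and so $\|f_t-\mu^t\|\le t\eps$.

The size $|\bU|$ has mean $3u$ and variance at most $3u$, so $\Pr[|\bU|\ge2u]\ge1-3/u\ge1/2$. Hence $|q(x)-\mu^t|\le2\E|f_t-\mu^t|\le2t\eps$. Together with \eqref{eq:repeat}, this gives $|q(x)-g(x)|\le(2t+1)\eps\le1/(4s)$.
\end{proof}

\section{Learning Depth-$3$ Circuits in Deterministic Time $2^{n-\Omega(n/\gamma)}$}

\subsection{The algorithm}

For a set $U\subseteq[2\ell]$ of blocks, let $x_{-U}$ be $x$ with those blocks deleted. The algorithm is Perceptron with the features
\[
\Phi_{U,y}(x):=\mathbf 1[x_{-U}=y],
\]
where $|U|\in\{0,u\}$ and $y$ is an assignment to the blocks outside $U$. The features with $U=\emptyset$ are indicators of single points. For each $U$, every input makes exactly one feature equal to $1$. Since $b\ge500$, this gives
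\begin{equation}\label{eq:K}
\|\Phi(x)\|_2^2=K:=1+\binom{2\ell}{u}\le\Big(\frac{2e\ell}{u}\Big)^{u}=(2eb)^{\ell/b}\le2^{\ell/40}.
\end{equation}
It remains to show that the target has a separator of small norm over these features.

\subsection{A width-reducing decision tree}

We consider decision trees that read one whole block at each node. A clause is \emph{wide} at a node if the blocks read so far do not satisfy it and it touches more than $k$ unread blocks. A leaf is \emph{good} if no clause is wide there, and \emph{bad} otherwise.

\begin{lemma}\label{lem:tree}
For any set of at most $s$ clauses there is a decision tree, reading exactly $\ell$ distinct blocks on every path, in which at most $2^{n-\ell/4}$ inputs reach a bad leaf.
\end{lemma}

\begin{proof}
Let $r:=4\ell/k\ge1$. At a node with $W$ wide clauses, read an unread block that is touched by the largest number of them. By averaging, this number is at least $kW/(2\ell)=2W/r$.

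For any value $a\in\zo^b$ of the block, a clause touching the block is satisfied by $a$ or by its bitwise complement. So at least half of the values satisfy at least $W/r$ wide clauses each. A clause that is not wide never becomes wide. Thus, for a uniformly random value of the block, the new number $\boldsymbol W'$ of wide clauses obeys
\[
\E\big[(\boldsymbol W')^r\big]\le\frac{1+(1-1/r)^r}{2}\,W^r\le\frac{1+1/e}{2}\,W^r\le2^{-1/2}\,W^r.
\]
Apply this at each of the $\ell$ levels. By Markov's inequality, a uniformly random input ends with at least one wide clause with probability at most $s^r2^{-\ell/2}=2^{-\ell/4}$.
\end{proof}

\subsection{A linear separator for the whole cube}

\begin{proposition}\label{prop:sep}
If $F$ has a depth-three circuit of size at most $s$, then there is a vector $w^*$ such that
\begin{itemize}
\item[(a)] $(2F(x)-1)\,w^*\cdot\Phi(x)\ge1/4$ for every $x\in\zo^n$;
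\item[(b)] $\|w^*\|_2^2\le2\cdot2^{n-\ell/4}$.
\end{itemize}
\end{proposition}

\begin{proof}
Negating $F$ amounts to negating $w^*$, so we may assume that $F=\bigvee_i g_i$ is an OR of at most $s$ CNFs. Apply Lemma~\ref{lem:tree} to their clauses, and let $X$ be the set of inputs that reach a bad leaf. At a good leaf $z$, each $g_i$ restricts to a CNF over the $\ell$ unread blocks whose clauses touch at most $k$ blocks. Let $q_{i,z}$ be its approximator from Theorem~\ref{thm:apx}, and put
\[
Q(x):=\sum_{\text{good }z}\mathbf 1[x\text{ reaches }z]\cdot\Big(\sum_i q_{i,z}(x)-\frac12\Big).
\]
On $X$ we have $Q=0$. Outside $X$, the value of $Q$ is within $1/4$ of $\sum_i g_i-1/2$, so $(2F-1)Q\ge1/4$ and $|Q|\le s$.

Each leaf indicator depends on $\ell$ blocks, so $Q$ has block degree at most $2\ell-u$. Assign each monomial of $Q$ to one set $U$ of $u$ blocks that it misses. This writes $Q(x)=\sum_{|U|=u}Q_U(x_{-U})$, where no two summands share a monomial. Define
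\[
w^*_{U,y}:=Q_U(y)\quad\text{for }|U|=u,\qquad\quad
w^*_{\emptyset,y}:=(2F(y)-1)\,\mathbf 1[y\in X].
\]
Then $w^*\cdot\Phi(x)$ equals $Q(x)$ outside $X$ and $2F(x)-1$ on $X$, which proves (a).

For each $U$ of size $u$ there are $2^{n-ub}=2^{n-\ell}$ assignments $y$. Taking expectations over uniform inputs and using Parseval's identity, we get
\[
\|w^*\|_2^2=2^{n-\ell}\sum_{|U|=u}\E[Q_U^2]+|X|
=2^{n-\ell}\,\E[Q^2]+|X|
\le s^2\,2^{n-\ell}+2^{n-\ell/4},
\]
which proves (b).
\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:perceptron} and Proposition~\ref{prop:sep}, the algorithm makes at most $32K\cdot2^{n-\ell/4}$ mistakes. Its weights are therefore integers with $O(n)$ bits. We store the nonzero ones in a balanced search tree keyed by $(U,y)$. A prediction or an update accesses $K$ weights, so it takes time $\poly(n)\cdot K$. By \eqref{eq:K}, the total time is at most
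\[
\poly(n)\cdot K^2\cdot2^{n-\ell/4}\le\poly(n)\cdot2^{n-\ell/5}=\poly(n)\cdot2^{n-n/(10b)}.
\]
Since $10b\le5010\gamma$, this is at most $2^{n-n/(6000\gamma)}$ for large $n$. \qed

\end{document}
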